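\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pl}{\mathrm{polyLog}(n)}
\newcommand{\lh}{\widehat\lambda}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bto}{\Longrightarrow^{*}}

\title{Efron's bootstrap and the largest eigenvalues in high-dimensional PCA:\\ limit laws and sharp thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the bootstrap distribution of the largest eigenvalues of a sample covariance matrix when $p/n$ is bounded and not close to 0, for data with independent principal component scores. El Karoui and Purdom asked whether this distribution is Tracy--Widom when the sampling distribution is. It never is: its possible limits are Gaussian and Bernoulli, and which one occurs depends on how close $n$ is to a factorial. Nevertheless, the bootstrap is consistent for Onatski's gap ratio exactly when $n$ stays away from the factorials, which is the case on a set of logarithmic density one. Changing the resample size by a vanishing fraction makes it consistent for all $n$.

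We also find how large the top population eigenvalue must be for the bootstrap to work. With unit noise variance, the threshold is $(p/n)\log n/\log\log n$ for the bias estimate, twice that for the variance estimate, and $n^{1/4}$ for the whole distribution.
\end{abstract}

\section{Introduction}

Resampling the rows of a data matrix \cite{Efron} is a common way to attach error bars to the leading eigenvalues in Principal Components Analysis (PCA). In fixed dimension it is justified when the population eigenvalues are simple \cite{BeranSrivastava}. El Karoui and Purdom \cite{EKP} examined what happens when the dimension $p$ is comparable to the sample size $n$. In their simulations the bootstrap estimates of bias and variance, the confidence intervals and the gap statistics all behave badly unless the top population eigenvalue is very large. They proved consistency when that eigenvalue exceeds the bulk by a factor $n^{1/2+\epsilon}$.

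Two questions remain from that work. The first is where the failure stops. The second is what the bootstrap distribution looks like when it fails. In particular, \cite{EKP} ask whether it is Tracy--Widom when the sampling distribution is, and caution that it may be too dependent on the design to be characterized in general. We answer both questions in a model that contains all Gaussian data with a bounded bulk spectrum and one eigenvalue of arbitrary size.

\paragraph{Our framework: ties among the resampling weights}
In a bootstrap sample the most frequent observations appear about $\log n/\log\log n$ times. Each of them creates an eigenvalue of that order. Since the weights are integers, the largest weight is usually shared by several observations, say $K$ of them. We show that the top $K$ bootstrapped eigenvalues are, after rescaling, those of a $K\times K$ Wigner matrix formed by the inner products of these observations. For most $n$ the number $K$ is large. The bootstrap then manufactures a random matrix edge of its own, far from the true one but with the same local statistics.

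\paragraph{Contributions of the paper}
Theorem \ref{thm:location} locates the largest bootstrapped eigenvalue up to a vanishing error. It exhibits a phase transition that belongs to the bootstrap and not to the data.

Theorem \ref{thm:limit} gives all limit laws below that transition. A Tracy--Widom term is present, but it is dominated by the fluctuations of $K$. Those fluctuations cancel in ratios of gaps. As a result the bootstrap is consistent for the gap ratio if and only if $n$ is far from the factorials (Corollary \ref{cor:gap}).

Theorem \ref{thm:thresholds} gives sharp thresholds for the bootstrap estimates of the bias, the spread, the variance and the full sampling distribution. All proofs are in the Appendix.

\subsection{Notations and default conventions}
The observations $X_1,\dots,X_n\in\mathbb R^p$ have mean zero. As in the theoretical part of \cite{EKP}, we work with
\[
\widehat\Sigma=\frac1n\sum_i X_iX_i^\top,\qquad \widehat\Sigma^*=\frac1n\sum_i w_iX_iX_i^\top,
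\]
where $w$ is Multinomial$(n,1/n)$ and independent of the data. The ordered eigenvalues are $\lh_1\ge\lh_2\ge\cdots$ and $\lambda^*_1\ge\lambda_2^*\ge\cdots$. We put
\[
M=\max_i w_i,\qquad K=\#\{i:w_i=M\},\qquad h=\frac{\log n}{\log\log n}.
\]
Let $m$ be the largest integer with $e\cdot m!\le n$, so that $m/h\to1$, and let
\[
\mu=\frac{n}{e\cdot m!}\in[1,m+1),\qquad d_n=\min_{k\ge1}\Big|\log\frac{n}{k!}\Big| .
\]
Thus $d_n$ is the distance from $n$ to the factorials on a logarithmic scale. We have $d_n\to\infty$ if and only if $\mu\to\infty$ and $\mu/m\to0$. Limits may be taken along any subsequence of sample sizes.

$P^*$, $\E^*$ and $\Var^*$ are conditional on the data, while $P$, $o_P$ and $O_P$ refer to the joint law of data and weights. We write $U_n\bto U$ if $\E^*\psi(U_n)\to\E\psi(U)$ in probability for every bounded continuous $\psi$. An event holds \emph{with overwhelming probability} (w.o.p.) if for each $D$ its probability is at least $1-n^{-D}$ for large $n$. We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\pl$ for a quantity bounded by a power of $\log n$. The standard normal distribution function is $\Phi$. The points of the Airy$_1$ process are $a_1>a_2>\cdots$, so $a_1$ has the Tracy--Widom law.

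\subsection{Review of existing results}
For bounded population eigenvalues, $\lh_1$ has Tracy--Widom fluctuations of order $n^{-2/3}$ below the phase transition of \cite{BBP}, and Gaussian fluctuations of order $n^{-1/2}$ above it \cite{Johnstone,Paul,BaiYao}. At a regular edge the top eigenvalues converge jointly to the Airy$_1$ points \cite{PillaiYin,KnowlesYin}. The gap ratio of Onatski \cite{Onatski} is then asymptotically pivotal.

The bootstrap is valid when the population eigenvalues decay quickly \cite{YaoLopes}. In the proportional regime, several authors replace it by other schemes \cite{DetteRohde,DornemannLopes,DingHuXie}.

The work closest to ours is that of Yu, Zhao and Zhou \cite{YuZhaoZhou}, Ding, Xie, Yu and Zhou \cite{DXYZ} and Xie \cite{Xie}. They obtain Gaussian limits for large spikes, and the scale $n^{1/4}$ already appears in that literature. For independent unbounded multipliers, they show that the largest non-spiked eigenvalue is to first order a multiple of the largest weight. Under tail regularity it then has a Gumbel or Fr\'echet limit. Multinomial weights are in no such domain of attraction, and their maximum concentrates on at most two integers \cite{Anderson,Kolchin}. The fluctuations therefore lie at a much finer scale. To our knowledge they have not been determined before.

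Several ideas that we use come from elsewhere. A multiple spike produces a small Gaussian matrix \cite{BaiYao}, and a spike of growing multiplicity produces a Tracy--Widom edge \cite{Peche}. Vertices of large degree create outlying eigenvalues of sparse graphs in much the same way as large weights do here \cite{ADK}. Rare resamples can ruin a bootstrap variance without affecting the bootstrap distribution \cite{Ghosh}.

\section{Theoretical results}

\textbf{Assumptions}
\begin{itemize}
\item \textbf{A1} $X_i=\Gamma\,\mathrm{diag}(\lambda,\sigma_2,\dots,\sigma_p)^{1/2}Z_i$, where $\Gamma$ is orthogonal and $\lambda\ge\sigma_2\ge\dots\ge\sigma_p\ge0$. The $Z_{ij}$ are i.i.d.\ with a fixed sub-Gaussian law, mean 0, variance 1 and $\nu=\Var(Z_{11}^2)>0$.
\item \textbf{A2} For a constant $C_0$, we have $p\le C_0n$, $\sigma_2\le C_0$ and $\sum_{j\ge2}\sigma_j\ge n/C_0$.
\end{itemize}
These are in force throughout. The top eigenvalue $\lambda=\lambda_n$ is unrestricted. We define
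\[
\ell=\frac1n\sum_{j\ge2}\sigma_j,\qquad \tau^2=\frac1n\sum_{j\ge2}\sigma_j^2,\qquad b=\frac{\tau^2}{\ell},\qquad \alpha_n=\frac{\lambda}{\ell h}.
\]
The first three are bounded away from 0 and $\infty$. If all the $\sigma_j$ equal 1, then $\ell=\tau^2=(p-1)/n$ and $b=1$.

\subsection{The phase transition of the bootstrap}

\begin{theorem}\label{thm:location}
If $\lambda\le(\log n)^2$, then w.o.p.
\[
\lambda_1^*=\max\{\lambda+2\ell,\ \ell M+b\}+O(1/h).
\]
\end{theorem}

Since $M/h\to1$ in probability, the two terms exchange roles at $\alpha_n\approx1$. Below that level $\lambda_1^*$ does not see the population eigenvalue, however far above the transition of \cite{BBP} it may be.

\subsection{Eigenvalues that are not well separated}

\subsubsection{The limit laws}

\begin{theorem}\label{thm:limit}
Suppose that $\limsup\alpha_n<1$. This holds in particular if $\lambda$ is bounded.
\begin{itemize}
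\item[(a)] If $d_n\to\infty$, there is a function of the data $\theta_n=\ell m+b+O_P(1/h)$ such that, for each fixed $r$,
\[
\left(2\sqrt K-2\sqrt\mu,\ \Big(K^{1/6}\Big[\frac{\sqrt n\,(\lambda_j^*-\theta_n)}{\tau m}-2\sqrt K\Big]\Big)_{j\le r}\right)\bto\big(\xi,(a_j)_{j\le r}\big),
\]
where $\xi\sim\mathcal N(0,1)$ is independent of the Airy$_1$ points. In particular,
\[
\frac{\sqrt n\,(\lambda_1^*-\theta_n)}{\tau m}-2\sqrt\mu\ \bto\ \mathcal N(0,1).
\]
\item[(b)] If $n/(e\cdot k_n!)\to\rho\in(0,\infty)$ for some integers $k_n$, then
\[
\frac{\lambda_1^*-b}{\ell}-(k_n-1)\ \bto\ \mathrm{Bernoulli}(1-e^{-\rho}).
\]
\end{itemize}
\end{theorem}

Every sequence of sample sizes has a subsequence of type (a) or (b). This answers the question of \cite{EKP}.

\begin{corollary}\label{cor:never}
If $\limsup\alpha_n<1$, there is no subsequence, and no data-dependent centering and scaling, for which the bootstrap distribution of $\lambda_1^*$ converges in probability to the Tracy--Widom law.
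\end{corollary}

\subsubsection{Statistical consequences for the gap ratio}
Let $R=(\lh_1-\lh_2)/(\lh_2-\lh_3)$, and let $R^*$ be its bootstrapped version. A zero denominator gives the value $\infty$. Let $F$ be the distribution function of $(a_1-a_2)/(a_2-a_3)$, which is continuous.

\begin{corollary}\label{cor:gap}
Suppose that $\limsup\alpha_n<1$.
\begin{itemize}
\item[(a)] $\sup_x|P^*(R^*\le x)-F(x)|\to0$ in probability if and only if $d_n\to\infty$.
\item[(b)] This convergence holds along a set of sample sizes of logarithmic density one. It holds along no set of positive lower density.
\item[(c)] If each resample consists of
\[
N=\big\lfloor n(\sqrt m/\mu)^{1/m}\big\rfloor=n(1+o(1))
\]
draws instead of $n$, the convergence holds along all $n$.
\end{itemize}
\end{corollary}

Suppose that $\lambda$ is bounded and that the top sample eigenvalues have an Airy$_1$ limit, as they do for identity covariance when $p/n$ converges \cite{PillaiYin,KnowlesYin}. Then $F$ is the limiting sampling distribution of $R$. So \emph{the ordinary bootstrap is consistent for the gap ratio exactly when $d_n\to\infty$}, even though $\lambda_1^*-\lh_1\to\infty$. The population eigenvalues may all be equal here, which is the case where the bootstrap fails in fixed dimension.

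The limit of $R^*$ remains $F$ under fixed alternatives. Consider the test that rejects when $R$ exceeds a bootstrap quantile of $R^*$, with the resample size in (c). It has asymptotically exact level under the above null. If all $\sigma_j=1$, $p/n\to\gamma$ and $\lambda>1+\sqrt\gamma$ is fixed, then $R\to\infty$ by \cite{BaikSilverstein}, so its power tends to one.

\subsection{How large must the top eigenvalue be?}

\begin{theorem}\label{thm:thresholds}
Suppose that $\alpha_n\to\alpha\in[0,\infty]$.
\begin{itemize}
\item[(a)] \textbf{Bias.} If $\lambda\to\infty$, then $\E\lh_1-\lambda=\ell+o(1)$ and
\[
\E^*\lambda_1^*-\lh_1=\ell+\E\big(\ell M+b-\lambda-2\ell\big)_++o_P(1).
\]
If $\lambda$ is bounded, the true bias is bounded and its estimate is $(1+o_P(1))\ell h$.

\item[(b)] \textbf{Spread.} If $\alpha>1$, there are constants $c_n$ and functions $c_n^*$ of the data such that
\[
\sqrt n(\lh_1-c_n)/\lambda\Longrightarrow\mathcal N(0,\nu),\qquad \sqrt n(\lambda_1^*-c_n^*)/\lambda\bto\mathcal N(0,\nu).
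\]

\item[(c)] \textbf{Variance.} If $\lambda\to\infty$, then $\Var\lh_1=(1+o(1))\nu\lambda^2/n$. The bootstrap estimate is
\[
\Var^*\lambda_1^*=
\begin{cases}
(1+o_P(1))\,\ell^2\Var M,&\alpha<1,\\
n^{1-\alpha+o_P(1)},&1\le\alpha\le2,\\
(1+o_P(1))\,\nu\lambda^2/n,&\alpha>2,
\end{cases}
\]
and $c/h\le\Var M\le C$ for positive constants $c$ and $C$.

\item[(d)] \textbf{Distribution.} For every value of $\alpha$,
\[
\sup_x\big|P^*(\lambda_1^*-\lh_1\le x)-P(\lh_1-\lambda\le x)\big|
=2\Phi\Big(\frac{\ell^2\sqrt n}{2\sqrt\nu\,\lambda^2}\Big)-1+o_P(1).
\]
\end{itemize}
\end{theorem}

The bias estimate is therefore consistent if $\alpha>1$ and inconsistent if $\alpha<1$. Part (a) also resolves the boundary. For instance, if $d_n\to\infty$, the estimate is consistent if and only if $\lambda\ge\ell(m-2)+b-o(1)$.

For $1<\alpha<2$ the bootstrap distribution has the right interquartile range, but its variance is too large by a factor $n^{2-\alpha+o_P(1)}$. The excess comes from resamples of vanishing probability.

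By (d), the bootstrap is consistent for the law of $\lh_1-\lambda$ if and only if $\lambda/n^{1/4}\to\infty$.

\subsection{Discussion of assumptions and remarks}

\paragraph{The exponent 1/2}
When $\alpha>1$, the proof shows that the bootstrap law of $\lambda_1^*$ is centered near $\lambda+2\ell$, up to the usual sampling error of order $\lambda/\sqrt n$. Percentile intervals need this shift to be negligible, so they require $\lambda\gg n^{1/2}$. The exponent in \cite{EKP} is thus the right one for percentile intervals, while $1/4$ is the right one for the law of $\lh_1-\lambda$.

\paragraph{Relation to the simulations of \cite{EKP}}
For $\alpha>1$, Lemma \ref{lem:spike} gives $\ell+\tau^2/\lambda$ for the true bias and $\ell+(\ell^2+\tau^2)/\lambda$ for its estimate, to second order. With $p/n=0.5$ and $\lambda=8.78$ these are $0.557$ and $0.585$. The values reported in \cite{EKP} for Gaussian data are $0.55$ and $0.60$. Their sample size $n=1000$ is close to $6!$, with $d_n\approx0.33$, so it is far from the regime of Theorem \ref{thm:limit}(a).

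\paragraph{Speed of convergence}
We always have $K=O_P(h)$, so the convergence in Corollary \ref{cor:gap} is very slow. We offer it as a description of the bootstrap, not as a substitute for tabulated critical values.

\paragraph{What is not covered}
Our assumptions exclude elliptical data with a non-degenerate radius. A random radius breaks the ties, and we do not expect Theorem \ref{thm:limit} to hold for such data. We also do not give the fine fluctuations at $\alpha=1$, or the constant in the variance at $\alpha=2$.

\section{Conclusion}
In the proportional regime, and in the absence of a large population eigenvalue, the top of the bootstrapped spectrum is created by the most frequently resampled observations. Its location and scale are unrelated to those of $\lh_1$. Its gap ratios have the correct null distribution whenever the largest weight is heavily tied. As the top population eigenvalue grows, the bootstrap first recovers the bias and the spread, then the variance, and finally the whole sampling distribution.

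\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\textbf{\textsc{APPENDIX}}\end{center}

\section{Review of the tools we use}

\paragraph{Quadratic forms}
Let $Z$ be a $q\times p$ matrix with entries as in A1. Let $D$ be deterministic and symmetric, and let $t\ge1$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:HW}
\|ZDZ^\top-(\tr D)\Id\|\le C\big(\sqrt{q+t}\,\|D\|_F+(q+t)\|D\|\big).
\end{equation}
This is the Hanson--Wright inequality \cite{RV} applied to $Z^\top x$, with $x$ in a $1/4$-net of the unit sphere of $\mathbb R^q$.

\paragraph{Counting eigenvalues}
Write $\mathsf n(A,z)$ for the number of eigenvalues of $A$ that exceed $z$. If $z$ is not an eigenvalue of the symmetric matrix $A$, then
\begin{equation}\label{eq:inertia}
\mathsf n(A+UU^\top,z)=\mathsf n(A,z)+\mathsf n\big(U^\top(z-A)^{-1}U,1\big).
\end{equation}
This follows by computing the inertia of $\left(\begin{smallmatrix}z-A&U\\U^\top&\Id\end{smallmatrix}\right)$ from its two Schur complements.

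\paragraph{Variance bounds}
If $F$ is a function of independent variables and $F_t$ does not depend on the $t$-th one, then $\Var F\le\sum_t\E(F-F_t)^2$. For this Efron--Stein inequality and the bounded differences inequality, see \cite{BLM}. Increasing functions of distinct multinomial counts are non-positively correlated \cite{JoagDev}. A $U$-statistic of order $q$ whose kernel is bounded by 1 has variance at most $q/n$ \cite{Hoeffding}.

\paragraph{Yurinskii's coupling \cite[Chapter 10]{Pollard}}
Let $\xi_j$ be independent centered vectors in $\mathbb R^d$, and put $\eta=d\,\epsilon^{-3}\sum_j\E|\xi_j|^3$. There is a centered Gaussian vector $W$ with the covariance of $\sum_j\xi_j$ such that $P(|\sum_j\xi_j-W|>3\epsilon)\le C\eta(1+|\log\eta|/d)$.

\paragraph{The edge of a Wigner matrix \cite{Soshnikov}}
Let $W_q$ be a symmetric $q\times q$ matrix with independent centered Gaussian entries, of variance 1 above the diagonal and $\nu$ on it. As $q\to\infty$,
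\begin{equation}\label{eq:airy}
\big(q^{1/6}(\lambda_j(W_q)-2\sqrt q)\big)_{j\le r}\Longrightarrow(a_j)_{j\le r}.
\end{equation}

\section{Proofs}

\subsection{Preliminaries}
We allow resamples of $N$ draws with $\kappa=N/n\to1$. We keep the normalization $1/n$ and set $b=\kappa\tau^2/\ell$. Values $N\neq n$ are needed only for Corollary \ref{cor:gap}(c) and when we remove one draw.

We may take $\Gamma=\Id$. Write $X_i=(\sqrt\lambda\,s_i,Y_i)$, and let $X$ and $Y$ be the matrices with rows $X_i$ and $Y_i$. Let $\Sigma$ and $\Sigma_0$ be their covariances. For $v\in\mathbb R_+^n$ define
\[
S(v)=\frac1n\sum v_iX_iX_i^\top,\quad B(v)=\frac1n\sum v_iY_iY_i^\top,\quad T(v)=\frac1n\sum v_is_i^2,\quad u(v)=\frac1n\sum v_is_iY_i .
\]
We write $v^2=(v_i^2)_i$, and $v_{(j)}$ for the $j$-th largest coordinate of $v$.

By \eqref{eq:HW}, the following hold w.o.p., uniformly in $i$:
\begin{equation}\label{eq:data}
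\begin{gathered}
\|Y\|^2\le Cn,\qquad |s|^2\le2n,\qquad |s_i|\le\log n,\\
\Big|\frac{|Y_i|^2}{n}-\ell\Big|+\Big|\frac{Y_i^\top\Sigma_0Y_i}{n}-\tau^2\Big|\le\frac{\pl}{\sqrt n}.
\end{gathered}
\end{equation}
If $v$ is independent of the data and $\max v_i\le\log n$, then also $T(v)=\frac1n\sum v_i+O(\pl/\sqrt n)$ w.o.p. Weyl's inequality, interlacing and the min-max principle give
\begin{equation}\label{eq:basic}
0\le\Delta(v):=\lambda_1(S(v))-\lambda T(v)\le\|B(v)\|,\qquad
\lambda_{j+1}(S(v))\le\lambda_j(B(v))\le Cv_{(j)},
\end{equation}
where the last inequality uses $\|Y\|^2\le Cn$. If $\zeta=\lambda_1(S(v))>\|B(v)\|$, the Schur complement formula gives
\begin{equation}\label{eq:secular}
\Delta(v)=\lambda Q(\zeta),\qquad Q(z)=u(v)^\top(z-B(v))^{-1}u(v).
\end{equation}

If an event holds w.o.p., then by Markov's inequality its $P^*$-probability exceeds $1-n^{-10}$ w.o.p. The moments of $\|B(v)\|$ for $v\le w$, and of $\lambda_1^*$ when $\lambda\le(\log n)^2$, grow at most polynomially in $n$. Hence the failure of such events contributes negligibly to the moments computed below.

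Finally, set
\[
H=\{i:w_i>\sqrt h\},\qquad \delta=e^{-\sqrt h},\qquad w_i^{(k)}=w_i\mathbf 1\{w_i<k\}.
\]
Note that $\delta=n^{-o(1)}$, and that $\delta\cdot\pl\to0$ for every power of $\log n$.

\subsection{The weights}

Let $K_k=\#\{i:w_i=k\}$ and $\pi_k=ne^{-\kappa}\kappa^k/k!$. When $N=n$ we have $\pi_m=\mu$.

\begin{lemma}\label{lem:weights}
\begin{itemize}
\item[(i)] W.o.p., $h/4\le M\le\log n$, $|H|\le\delta^2n$, $\sum w_i^4\le Cn$ and $\sum w_i^2=(\kappa+\kappa^2)n+O(\sqrt n\,\pl)$.
\item[(ii)] For fixed $a>1$, $P(M\ge ah)=n^{1-a+o(1)}$.
\item[(iii)] If $\pi_m\le m+1$, then $(K_k)_{k\ge m-1}$ is within $n^{-1/3}$ in total variation of independent Poisson variables with means $\pi_k$.
\item[(iv)] If $N=n$, then $P(M<m-1)\le e^{-m}+n^{-1/3}$ and $c/h\le\Var M\le C$. If also $d_n\to\infty$, then $\E|M-m|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $P(w_1\ge k)\le\kappa^k/k!$, and $P(w_1\ge ah)=n^{-a+o(1)}$ for fixed $a>0$. A union bound gives $M\le\log n$ w.o.p. For the rest of (i), apply the bounded differences inequality, as a function of the $N$ draws, to
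\[
\#\{i:w_i\ge h/4\},\qquad |H|,\qquad \sum_i(w_i\wedge\log n)^j\quad(j=2,4).
\]
The first has mean $n^{3/4+o(1)}$ and the second has mean at most $\delta^3n$. Part (ii) follows from the first two Bonferroni inequalities and negative correlation.

For (iii), take a Poisson$(N)$ number of draws from the same sequence, which makes the weights i.i.d.\ Poisson$(\kappa)$. W.o.p.\ this number is within $t=\sqrt n\log n$ of $N$. Among the first $N+t$ draws, the expected number that fall on an index drawn at least $m-1$ times is $\pl$. By exchangeability, the probability that one of them is among the last $2t$ is at most $\pl/\sqrt n$. Otherwise the two resamples have the same $(K_k)_{k\ge m-1}$. For i.i.d.\ weights, Le Cam's Poisson approximation has error at most $nP(w_1\ge m-1)^2\le\pl/n$.

For (iv), the first bound follows from (iii), since $\pi_{m-1}\ge m$. Also by (iii), $P(M>m)\ge c/m$ and $P(M\le m)\ge c$, which gives the lower bound on the variance. The remaining claims follow from these facts, (iii) and $P(M\ge m+j)\le e\mu(m+1)^{-j}$.
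\end{proof}

\subsection{Location of the large eigenvalues}

Let $w^\circ_i=w_i\mathbf 1\{i\notin H\}$, $\zeta_\circ=\lambda_1(S(w^\circ))$ and $z_*=\ell h/5$.

\begin{lemma}\label{lem:coarse}
Let $0\le\lambda\le(\log n)^2$. (We allow $\lambda=0$, which gives a statement about $B(v)$.) Let $v=w$, or $v=w^{(k)}$ with $\sqrt h<k\le\log n$. Let $e_1\ge e_2\ge\cdots$ list the numbers $\zeta_\circ$ and $\ell v_i+b$, $i\in H$, followed by zeros. Then w.o.p.
\[
\max_j\big|\lambda_j(S(v))\vee z_*-e_j\vee z_*\big|\le C/h .
\]
\end{lemma}

\begin{proof}
Condition on $w$ and on the rows outside $H$, and write $S=S(w^\circ)$. By \eqref{eq:basic} and Lemma \ref{lem:weights}, the eigenvalues of $S$ other than $\zeta_\circ$ are at most $C\sqrt h$, and their squares sum to at most $Cn$. By \eqref{eq:data}, $\frac1n\tr\Sigma S=\kappa\tau^2+O(\delta)$.

Take $z\in[z_*,(\log n)^3]$ with $|z-\zeta_\circ|\ge1/h$. Put $G=(z-S)^{-1}$, so that $\|G\|\le h$. Use the identity $G=z^{-1}+z^{-2}S+z^{-2}S^2G$. The top eigenvalues of $S$ and of $\Sigma$ contribute at most $\pl/n$ to the normalized traces. Therefore
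\[
\varphi:=\frac1n\tr\Sigma G=\frac\ell z+\frac{\kappa\tau^2}{z^2}+O(z^{-3}),\qquad\text{so}\qquad\frac1\varphi=\frac{z-b}{\ell}+O(1/h).
\]
The rows $X_H$ are independent of $G$. By \eqref{eq:HW} with $t=\delta^2n$, w.o.p.
\[
\|X_HGX_H^\top/n-\varphi\,\Id\|\le\epsilon,\qquad\text{where }\epsilon=\delta\cdot\pl .
\]
Let $V=\mathrm{diag}(v_i)_{i\in H}$. Then $V^{1/2}X_HGX_H^\top V^{1/2}/n$ lies between $(\varphi-\epsilon)V$ and $(\varphi+\epsilon)V$. Applying \eqref{eq:inertia} to $S(v)=S+X_H^\top VX_H/n$ gives
\[
\#\{j:e_j>z+C/h\}\le\mathsf n(S(v),z)\le\#\{j:e_j>z-C/h\}.
\]
Apply this on a grid of mesh $1/h$, omitting the at most two points within $1/h$ of $\zeta_\circ$. By \eqref{eq:basic}, all the $e_j$ and all eigenvalues of $S(v)$ are $O((\log n)^2)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:location}]
We have $\ell M+b\ge\ell h/4$ w.o.p. By Lemma \ref{lem:coarse}, it is enough to show that $\zeta_\circ\vee z_*=(\lambda+2\ell)\vee z_*+O(1/h)$. If $\lambda\le\ell h/10$, both $\zeta_\circ$ and $\lambda+2\ell$ are below $z_*$, by \eqref{eq:basic}.

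Otherwise take $v=w^\circ$, $B=B(v)$ and $u=u(v)$. Then $\|B\|=o(\lambda)$ and $T(v)=1+O(\delta)$, so \eqref{eq:secular} applies and
\[
Q(\zeta_\circ)=|u|^2/\zeta_\circ+O(u^\top Bu/\lambda^2).
\]
Given $(w,Y)$, both $|u|^2$ and $u^\top Bu$ are quadratic forms in $s$. Their means are
\[
\tfrac1n\tr B(v^2)=2\ell+O(\delta)\qquad\text{and}\qquad\tfrac1n\tr B(v^2)B=O(1).
\]
By \eqref{eq:HW} they are within $\pl/\sqrt n$ of their means w.o.p. Hence $\zeta_\circ=\lambda+O(1)$, and substituting this back gives $\zeta_\circ=\lambda+2\ell+O(1/h)$.
\end{proof}

\subsection{Concentration under resampling}

We need to control one normalized trace in each of two settings.

\emph{Setting I.} Here $\limsup\alpha_n<1$. Let $v=w^{(m)}$, $S=S(v)$ and $G(z)=(z-S)^{-1}$. Define
\[
f(z)=\tfrac1n\tr\Sigma SG(z),\qquad J=[\ell m+b-\ell/2,\ \ell m+b+\ell/2].
\]
Let $\cG$ be the event on which \eqref{eq:data} and Lemma \ref{lem:weights}(i) hold and $\|S\|\le\ell m+b-3\ell/4$. It holds w.o.p.\ by Lemma \ref{lem:coarse}, because $\zeta_\circ\le\lambda T(w^\circ)+C\sqrt h<\ell(m-1)$.

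On $\cG$ we have $\|G(z)\|\le C$ for $z\in J$. By \eqref{eq:basic}, all but $1+\delta^2n$ eigenvalues of $S$ are at most $C\sqrt h$, and $\tr S+\tr S^2\le Cn$. The exceptional eigenvalues contribute at most $\delta^2n\,\pl$ to each of the following traces. So on $\cG$, for $z\in J$,
\begin{equation}\label{eq:traces}
\tr G^4\le\frac{Cn}{m^4},\qquad \|SG\|_F^2+\tr SG^2\le\frac{Cn}{m^2},\qquad f(z)=\frac{\kappa\tau^2}{z}+O(m^{-2}).
\end{equation}
The last estimate uses $zSG=S+S^2G$ and $\tr S^2G\le Cn/m$.

\emph{Setting II.} Here $N=n$ and $\alpha_n\to\alpha>1/2$. Fix a finite $\alpha'\in(1/2,\alpha)$, and $\epsilon\in(0,1)$ with $(1-\epsilon)\alpha>\alpha'$. Let $k=\lceil\alpha'h\rceil$, $v=w^{(k)}$, $B=B(v)$, $B_2=B(v^2)$ and $G(z)=(z-B)^{-1}$. Define
\[
g(z)=\tfrac1n\tr B_2G(z),\qquad z\ge(1-\epsilon)\lambda.
\]
Let $\cG$ be the event on which Lemma \ref{lem:weights}(i) holds, $\|Y\|^2\le Cn$ and $\|B\|\le\ell k+b+1$. It depends only on $(w,Y)$, and it holds w.o.p.\ by Lemma \ref{lem:coarse}. On $\cG$ we have $\|G(z)\|\le C/z$ and $\|B_2\|_F^2+\|B^2\|_F^2\le Cn$.

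\begin{lemma}\label{lem:ES}
For data in an event of overwhelming probability, and uniformly over the stated ranges of $z$,
\[
\Var^*\big(f(z)\mathbf 1_\cG\big)\le\frac{C}{nm^2}\ \text{ in Setting I},\qquad
\Var^*\big(\lambda g(z)\mathbf 1_\cG\big)\le\frac Cn\ \text{ in Setting II}.
\]
\end{lemma}

\begin{proof}
We apply the Efron--Stein inequality to the draws. A superscript $-$ marks quantities computed without the last draw. The last draw $i$ is uniform and independent of $w^-$. Lemmas \ref{lem:weights} and \ref{lem:coarse} hold for $N-1$ draws, so we may work on $\cG\cap\cG^-$.

Given $w^-$, the event $i\in H^-$ has probability at most $\delta^2$. On it, the resolvent identity bounds $|f-f^-|$ and $\lambda|g-g^-|$ by $\pl/n$. Its contribution to the variance is at most $\delta^2\pl/n$, which is negligible.

If $i\notin H^-$, then $v$ is obtained from $v^-$ by adding 1 to coordinate $i$. In Setting I, the Sherman--Morrison formula reads
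\[
G-G^-=\Big(1+\frac{X_i^\top GX_i}{n}\Big)\frac{G^-X_iX_i^\top G^-}{n},
\]
and the factor in parentheses is bounded. Since $f=\frac zn\tr\Sigma G-\frac1n\tr\Sigma$, we obtain
\[
|f-f^-|\le\frac{Cm}{n}\cdot\frac{X_i^\top DX_i}{n},\qquad D=G^-\Sigma G^- .
\]
The first coordinate accounts only for perturbations of bounded rank and norm $\pl$. So by \eqref{eq:traces},
\[
\frac1n\sum_i\Big(\frac{X_i^\top DX_i}{n}\Big)^2\le\frac1n\Big\|\frac{XDX^\top}{n}\Big\|_F^2\le\frac{C\tr(G^-)^4+\pl}{n}\le\frac{C}{m^4}.
\]
The mean squared increment is thus at most $C/(nm)^2$. Summing over the draws proves the first bound.

In Setting II, $B_2-B_2^-=(2v_i^-+1)Y_iY_i^\top/n$. The same formula, with $Y_i$ in place of $X_i$, gives
\[
\lambda|g-g^-|\le\frac Cn\Big(v_i^-+1+\lambda\,\frac{Y_i^\top DY_i}{n}\Big),\qquad D=G^-B_2^-G^- .
\]
Here $\|D\|_F^2\le Cn/\lambda^4$. Averaging over $i$ as before, the mean squared increment is at most $C/n^2$.
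\end{proof}

\subsection{Proof of Theorem \ref{thm:limit} and its corollaries}

\begin{proof}[Proof of Theorem \ref{thm:limit}(a)]
We prove the statement for any $N$ such that $\pi_m\to\infty$ and $\pi_m=o(m)$, and we write $\mu$ for $\pi_m$. By Lemma \ref{lem:weights}(iii), $2\sqrt K-2\sqrt\mu\Longrightarrow\mathcal N(0,1)$, and with probability tending to one
\[
M=m\qquad\text{and}\qquad\mu/2\le K\le m .
\]
We work on this event, in Setting I. Let $I=\{i:w_i=m\}$. Then $\widehat\Sigma^*=S+mX_I^\top X_I/n$. Given $w$, the matrices $S$ and $X_I$ are independent.

\medskip\noindent$\bullet$ \textbf{The centering.}
On $(\|S\|,\infty)$ the function $z/m-\ell-f(z)$ increases, with slope at least $1/m$. Call its zero $z_0$. It depends only on $w$ and on the rows outside $I$. By \eqref{eq:traces}, $z_0=\ell m+b+O(1/h)$ on $\cG$.

Let $\bar f(z)=\E^*(f(z)\mathbf 1_\cG)$. In the same way, w.o.p.\ the function $z/m-\ell-\bar f(z)$ has a unique zero $\theta_n$ in $J$, and $\theta_n=\ell m+b+O(1/h)$. If there is no such zero, set $\theta_n=\ell m+b$. The slope bound and Lemma \ref{lem:ES} give
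\begin{equation}\label{eq:center}
|z_0-\theta_n|\le m\,|f(\theta_n)-\bar f(\theta_n)|=O_P(n^{-1/2}).
\end{equation}

\medskip\noindent$\bullet$ \textbf{Reduction to a $K\times K$ matrix.}
By Lemma \ref{lem:coarse}, $\lambda_1^*,\dots,\lambda_K^*\in J$ w.o.p. By \eqref{eq:inertia}, $\lambda_j^*$ is the value of $z$ at which the $j$-th eigenvalue of $mX_IG(z)X_I^\top/n$ equals 1. Since $zG=\Id+SG$, this means that
\begin{equation}\label{eq:fixed}
\frac{\lambda_j^*}{m}=\lambda_j\big(A+\Xi(\lambda_j^*)\big),\qquad A=\frac{X_IX_I^\top}{n},\quad\Xi(z)=\frac{X_ISG(z)X_I^\top}{n}.
\end{equation}
Apply \eqref{eq:HW} conditionally on $w$ and on the rows outside $I$, and use \eqref{eq:traces}. This gives
\[
\|A-\ell\,\Id\|=O_P\big(\sqrt{K/n}\big),\qquad
\|\Xi(z_0)-f(z_0)\Id\|=O_P\big(m^{-1}\sqrt{K/n}\big),
\]
and $\|X_ISG(z_0)^2X_I^\top/n\|=O_P(m^{-2})$. For $z\in J$ we have $0\preceq SG(z)^2\preceq C\,SG(z_0)^2$. Hence $\|\Xi(z)-\Xi(z_0)\|\le O_P(m^{-2})|z-z_0|$, uniformly on $J$.

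Subtract $z_0/m=\ell+f(z_0)$ from \eqref{eq:fixed}. Weyl's inequality yields, uniformly in $j\le K$,
\[
\lambda_j^*-z_0=m\big(\lambda_j(A)-\ell\big)+O_P\big(\sqrt{K/n}\big)+O_P(1/m)\,|\lambda_j^*-z_0| .
\]
It follows that $|\lambda_j^*-z_0|=O_P(m\sqrt{K/n})$, so the last term is also $O_P(\sqrt{K/n})$. Put $\mathsf W=\sqrt n(A-\ell\,\Id)/\tau$. With \eqref{eq:center} we obtain
\begin{equation}\label{eq:reduction}
\frac{\sqrt n(\lambda_j^*-\theta_n)}{\tau m}=\lambda_j(\mathsf W)+O_P\Big(\frac{\sqrt K}{m}\Big).
\end{equation}
Since $K\le m$, the error is $o_P(K^{-1/6})$.

\medskip\noindent$\bullet$ \textbf{Gaussian approximation.}
Given $w$, let $\eta_j=(Z_{ij})_{i\in I}$. Then
\[
\mathsf W=\sum_{j\ge2}\frac{\sigma_j}{\tau\sqrt n}\big(\eta_j\eta_j^\top-\Id\big)+O_P\Big(\frac{\pl}{\sqrt n}\Big),
\]
where the error comes from the first coordinate. The summands are independent and centered. The entries of the sum on and above the diagonal are uncorrelated, with variance $\nu$ on the diagonal and 1 above it. The third moments of the Frobenius norms of the summands add up to at most $CK^3/\sqrt n$.

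Yurinskii's theorem with $\epsilon=n^{-1/10}$ therefore couples $\mathsf W$ to $W_K$ within $O_P(n^{-1/10})$, uniformly in $K\le m$. By \eqref{eq:airy}, the vector
\[
U_n=\Big(2\sqrt K-2\sqrt\mu,\ \big(K^{1/6}(\lambda_j(\mathsf W)-2\sqrt K)\big)_{j\le r}\Big)
\]
converges to $(\xi,(a_j)_{j\le r})$ under the joint law. The limit is a product law because the conditional limit of the second component does not depend on $K$.

\medskip\noindent$\bullet$ \textbf{Conditioning on the data.}
Given $(M,K)$, the set $I$ is a uniform $K$-subset, independent of the data. For bounded $\psi$, $\E^*(\psi(U_n)\mid M,K)$ is thus a $U$-statistic of order $K\le m$ in $X_1,\dots,X_n$. Its variance is at most $\|\psi\|_\infty^2m/n$. Hence $\E^*\psi(U_n)-\E\psi(U_n)\to0$ in probability. Together with \eqref{eq:reduction}, this proves the joint convergence. The last assertion follows because $K\to\infty$ in probability.
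\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}(b)]
We have $k_n\in\{m,m+1\}$ for large $n$. By Lemma \ref{lem:weights}(iii), $K_{k_n}$ is asymptotically Poisson$(\rho)$. Also $K_{k_n-1}\to\infty$ in probability and $P(M>k_n)\to0$. So $M-(k_n-1)$ is asymptotically Bernoulli$(1-e^{-\rho})$. The weights are independent of the data, and Theorem \ref{thm:location} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:never}]
Pass to a subsequence of type (a) or (b), and then to one along which the conditional laws converge almost surely. By the convergence of types theorem, every non-degenerate limit under an affine normalization is Gaussian or has two-point support. The Tracy--Widom law is neither.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
If $d_n\to\infty$, the centering, the scale and $K$ all cancel in $R^*$. Theorem \ref{thm:limit}(a) with $r=3$ then gives $R^*\bto F$, and the convergence is uniform because $F$ is continuous.

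Otherwise there is a subsequence of type (b). Along it, with probability tending to $\rho e^{-\rho}$, the three largest weights are $k_n$, $k_n-1$ and $k_n-1$. On that event Lemma \ref{lem:coarse} gives
\[
\lambda_1^*-\lambda_2^*=\ell+O(1/h),\qquad\lambda_2^*-\lambda_3^*=O(1/h).
\]
So a positive fraction of the bootstrap law of $R^*$ escapes to infinity. This proves (a).

For (b), the integers $n\le x$ with $d_n\le\sqrt{\log\log n}$ lie in $O(\log x/\log\log x)$ intervals, each of logarithmic length at most $2\sqrt{\log\log x}$. The sum of their reciprocals is therefore $o(\log x)$, and the complementary set has logarithmic density one. Conversely, fix $D$. A set along which $d_n\to\infty$ omits $[k!,e^Dk!]$ for all large $k$, so its lower density is at most $e^{-D}$.

For (c), $\kappa^m=(1+o(1))\sqrt m/\mu$, so $\kappa=1+O(\log m/m)$. Then $\pi_m=\mu e^{1-\kappa}\kappa^m=(1+o(1))\sqrt m$. The proof of Theorem \ref{thm:limit}(a) covers this case.
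\end{proof}

\subsection{Proof of Theorem \ref{thm:thresholds}}

Let $\mathbf 1$ be the vector of ones, so that $\lh_1=\lambda T(\mathbf 1)+\Delta(\mathbf 1)$.

\begin{lemma}\label{lem:spike}
In Setting II there is a function $\beta^*$ of $Y$ such that
\[
\E\big(\Delta(v)-\beta^*\big)^2\le\frac Cn,\qquad\beta^*=2\ell+\frac{\ell^2+2\tau^2+o_P(1)}{\lambda}+O_P(n^{-1/2}).
\]
Whenever $\lambda\to\infty$, there is a deterministic $\beta$ such that
\[
\E\big(\Delta(\mathbf 1)-\beta\big)^2\le\frac Cn,\qquad\beta=\ell+\frac{\tau^2+o(1)}{\lambda}+O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\bar g(z)=\E^*(g(z)\mathbf 1_\cG)$. This function is non-increasing, and $0\le\lambda\bar g\le C$. Let $\beta^*\in[0,C]$ solve $\beta^*=\lambda\bar g(\lambda+\beta^*)$, and put $z_0=\lambda+\beta^*$.

We first record that $\E(T(v)-1)^2\le C/n$. Indeed,
\[
T(v)-1=\frac1n\sum v_i(s_i^2-1)-\frac1n\sum w_i\mathbf 1\{w_i\ge k\}.
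\]
The first term has second moment $O(1/n)$. The second has mean $n^{-\alpha'+o(1)}=o(n^{-1/2})$, and variance $O(1/n)$ by negative correlation.

W.o.p., $\cG$ holds, $T(v)\ge1-\epsilon$ and $|u(v)|^2\le C$. Then $\zeta=\lambda_1(S(v))\ge(1-\epsilon)\lambda>\|B\|$, and $|Q'|\le C/\lambda^2$ on $[(1-\epsilon)\lambda,\infty)$. Since $\zeta-z_0=\lambda(T(v)-1)+\Delta(v)-\beta^*$, equation \eqref{eq:secular} gives
\[
\Big(1-\frac C\lambda\Big)|\Delta(v)-\beta^*|\le C|T(v)-1|+\lambda|Q(z_0)-g(z_0)|+\lambda|g(z_0)-\bar g(z_0)| .
\]
Given $(w,Y)$, $Q(z_0)$ is a quadratic form in $s$ with mean $g(z_0)$. On $\cG$ its variance is at most $C\|G\|^2\|B_2\|_F^2/n^2\le C/(n\lambda^2)$. Lemma \ref{lem:ES} bounds the last term. This proves the mean square bound.

To evaluate $\beta^*$, expand the resolvent. On $\cG$ we have $\tr B_2B^2\le Cn$, so
\[
\beta^*=\frac{\lambda}{z_0}t_1+\frac{\lambda}{z_0^2}t_2+O(\lambda^{-2}),\qquad
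t_1=\E^*\Big(\frac{\tr B_2}{n}\mathbf 1_\cG\Big),\quad t_2=\E^*\Big(\frac{\tr B_2B}{n}\mathbf 1_\cG\Big).
\]
Substituting $z_0=\lambda+\beta^*$ gives
\begin{equation}\label{eq:beta}
\beta^*=t_1+\frac{t_2-t_1^2}{\lambda}+O(\lambda^{-2}).
\end{equation}
Let $A=YY^\top/n$. Standard second moment computations give
\[
\frac1n\sum_iA_{ii}=\ell+O_P(n^{-1/2}),\quad\frac1n\sum_iA_{ii}^2=\ell^2+o_P(1),\quad\frac1n\sum_{i\ne j}A_{ij}^2=\tau^2+o_P(1).
\]
Moreover $\E v_1^2=2+o(n^{-1/2})$, $\E v_1^3\to5$ and $\E v_1^2v_2\to2$. Since $\tr B_2=\sum_iv_i^2A_{ii}$ and $\tr B_2B=\sum_{i,j}v_i^2v_jA_{ij}^2$, we get
\[
t_1=2\ell+O_P(n^{-1/2}),\qquad t_2=5\ell^2+2\tau^2+o_P(1).
\]
Inserting these in \eqref{eq:beta} gives the stated expansion.

For $v=\mathbf 1$, take $\cG=\{\|B\|\le C\}$ and let $\bar g=\E(g\mathbf 1_\cG)$ be the unconditional mean. Now $g(z)=\frac1n\sum_j\lambda_j(B)/(z-\lambda_j(B))$. By interlacing, deleting a row changes $\lambda g$ by at most $C/n$ on $\cG$. The Efron--Stein inequality over the rows therefore replaces Lemma \ref{lem:ES}. The rest of the argument is unchanged, with $t_1=\ell+O(n^{-1/2})$ and $t_2=\ell^2+\tau^2+o(1)$.
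\end{proof}

Suppose that $\alpha>1$, and take $\alpha'\in(1,\alpha)$. Then $v=w$ unless $M\ge k$. W.o.p., both $\Delta(v)$ and $\Delta(w)$ lie in $[0,C\log n]$. So Lemmas \ref{lem:weights}(ii) and \ref{lem:spike} give
\begin{equation}\label{eq:expansion}
\lambda_1^*=\lambda T(w)+\beta^*+r_1+r_2,\qquad \E r_1^2\le\frac Cn,\quad\E r_2^2\le n^{1-\alpha'+o(1)},\quad P(r_2\ne0)\to0 .
\end{equation}
Here $T(w)$ is the bootstrapped mean of the $s_i^2$. Thus $\E^*T(w)=T(\mathbf 1)$ and $n\Var^*T(w)\to\nu$ in probability. By \cite{BickelFreedman},
\begin{equation}\label{eq:clt}
\sqrt n\,(T(w)-T(\mathbf 1))\bto\mathcal N(0,\nu).
\end{equation}

\medskip\noindent$\bullet$ \textbf{Proof of (a).}
Let $\lambda\to\infty$. The true bias is $\E\Delta(\mathbf 1)=\ell+o(1)$, by Lemma \ref{lem:spike}. If $\lambda\le(\log n)^2$, then $\lh_1=\lambda+\ell+o_P(1)$, and we take $\E^*$ in Theorem \ref{thm:location}. If $\lambda>(\log n)^2$, then \eqref{eq:expansion} gives
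\[
\E^*\lambda_1^*-\lh_1=\beta^*-\beta+o_P(1)=\ell+o_P(1),
\]
while $\E(\ell M+b-\lambda-2\ell)_+\to0$. For bounded $\lambda$, use \eqref{eq:basic}, Theorem \ref{thm:location} and Lemma \ref{lem:weights}(iv).

\medskip\noindent$\bullet$ \textbf{Proof of (b).}
Take $c_n=\lambda+\beta$ and $c_n^*=\lambda T(\mathbf 1)+\beta^*$. The first limit follows from Lemma \ref{lem:spike} and the central limit theorem. The second follows from \eqref{eq:expansion} and \eqref{eq:clt}.

\medskip\noindent$\bullet$ \textbf{Proof of (c).}
By Lemma \ref{lem:spike}, the standard deviation of $\lh_1$ is $\lambda\sqrt{\nu/n}+O(n^{-1/2})$.

If $\alpha<1$, the maximum in Theorem \ref{thm:location} equals $\ell M+b$ unless $M<m-1$. By Lemma \ref{lem:weights}(iv),
\[
(\Var^*\lambda_1^*)^{1/2}=\ell(\Var M)^{1/2}+O_P(1/h),
\]
and the first term is at least $ch^{-1/2}$.

If $\alpha>2$, take $\alpha'>2$ in \eqref{eq:expansion}. Both remainders then have second moment $o(\lambda^2/n)$.

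Now let $1\le\alpha\le2$. For the upper bound, let $\alpha'\uparrow\alpha$ in \eqref{eq:expansion} if $\alpha>1$, and use $\lambda_1^*\le C\log n$ w.o.p.\ if $\alpha=1$. For the lower bound, fix $\epsilon>0$ and use Theorem \ref{thm:location} and Lemma \ref{lem:weights}(ii). With probability tending to one,
\[
P^*\big(\lambda_1^*\le(\alpha+\epsilon)\ell h\big)\ge\tfrac12,\qquad
P^*\big(\lambda_1^*\ge(\alpha+2\epsilon)\ell h\big)\ge n^{1-\alpha-4\epsilon}.
\]
Hence $\Var^*\lambda_1^*\ge n^{1-\alpha-4\epsilon}$ with probability tending to one.

\medskip\noindent$\bullet$ \textbf{Proof of (d).}
Suppose first that $\alpha>1$. By \eqref{eq:expansion}, \eqref{eq:clt} and Lemma \ref{lem:spike}, the two laws are within $o_P(1)$, in Kolmogorov distance, of
\[
\mathcal N(\beta^*-\beta,\ \nu\lambda^2/n)\qquad\text{and}\qquad\mathcal N(\beta,\ \nu\lambda^2/n).
\]
The distance between these Gaussian laws is $2\Phi\big(\sqrt n\,|\beta^*-2\beta|/(2\sqrt\nu\lambda)\big)-1$. By Lemma \ref{lem:spike},
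\[
\beta^*-2\beta=\frac{\ell^2+o_P(1)}{\lambda}+O_P(n^{-1/2}),
\]
which gives the formula.

If $\alpha\le1$, the right side of (d) tends to 1, and we must show that the left side does too. For $\alpha<1$, we have $\lh_1-\lambda=O_P(1)$ by \eqref{eq:basic}, while $\lambda_1^*-\lh_1\to\infty$ in probability by Theorem \ref{thm:location}.

For $\alpha=1$, use Setting II with $\alpha'=3/4$. Since $v\le w$, we have $\lambda_1^*\ge\lambda_1(S(v))=\lambda+\beta^*+O_P(\lambda/\sqrt n)$. Therefore
\[
\lambda_1^*-\lh_1\ge\beta+\frac{\ell^2+o_P(1)}{\lambda},\qquad\lh_1-\lambda=\beta+o_P(1/\lambda).
\]
At $x=\beta+\ell^2/(2\lambda)$, the bootstrap distribution function tends to 0 in probability and the sampling distribution function tends to 1. \qed

\end{document}
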